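# Exponential Lengths and High-Accuracy Packing under Random Relative Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study packing linear programs $\max\{c\cdot x: Ax\le b,\ x\ge0\}$ in which $A$ is an arbitrary nonnegative real matrix, with $N$ rows and columns in total and $M$ nonzeros. Each entry of $b$ and $c$ is multiplied by an independent random factor whose logarithm has a unimodal density bounded by $\phi\ge1$. In this model, an exponential-length algorithm that updates one random column at a time finds a $(1+\epsilon)$-approximate solution in expected time $O(\phi NM\log^7(N/\epsilon))$, whatever the magnitudes of the data. The exact optimum can be found in an expected $\phi N^{O(1)}$ real operations using this algorithm, or in $(N+\log\phi)^{O(1)}$ using the ellipsoid method. We also treat maximum-profit multicommodity flow with perturbed capacities and profits.

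## 1 Introduction

In the *packing problem* we are given a nonnegative matrix $A$ and positive vectors $b,c$, and we maximize $c\cdot x$ subject to $Ax\le b$, $x\ge0$. Its dual, the *covering problem*, minimizes $b\cdot y$ subject to $A^Ty\ge c$, $y\ge0$. Weighted multicommodity flow over a given list of paths is an example. We write $N$ for the total number of rows and columns and $M$ for the number of nonzeros. The notation $\tilde O$ hides polylogarithmic factors.

Exact packing is as hard as general linear programming [1]. Interior-point methods reach high accuracy in roughly matrix multiplication time, currently about $N^{2.37}$ [8]. The operation counts of the polynomial exact methods depend on the encoding length or on a condition number of the matrix [24, 25]. Removing this dependence is Smale's ninth problem [21].

Simpler approximation algorithms give each constraint a length that is exponential in its load [19]. Goldberg [12] showed that for concurrent flow it suffices to reroute a uniformly random commodity at each step, which gives $\tilde O(k\epsilon^{-2})$ minimum-cost flow computations for $k$ commodities. He identified the dependence on $\epsilon$ as a major weakness, because exact solutions call for exponentially small $\epsilon$. The dependence has since been reduced to $\epsilon^{-1}$, both for flows [7] and for packing and covering, where the time is $\tilde O(M/\epsilon)$ [2, 26]. Worst-case obstacles to further progress appear in [9, 17].

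Smoothed analysis [23] can bypass such obstacles. Polynomial smoothed bounds are known for exact termination of interior-point methods [22], for the perceptron algorithm [5], and for Euclidean gradient methods on matrix games [3]. The last paper leaves its multiplicative-weights algorithm unresolved. Xiong [27] treats a first-order method on random programs.

These analyses use additive noise in the matrix, or a fully random matrix. Such noise destroys network structure and erases all data much smaller than the largest entry, and Spielman and Teng [23] proposed relative perturbations as an alternative. Some analyses of the simplex method leave the matrix fixed [4, 16], but their bounds for a single run depend on the shape of the feasible region.

Here the matrix is left untouched, and $b$ and $c$ receive only relative noise. An instance is *$\phi$-smooth*, for $\phi\ge1$, if the logarithms of the entries of $b$ and $c$ are independent and have unimodal densities bounded by $\phi$. For example, multiplying arbitrary positive data by independent uniform factors from $[1,1+\tau]$, with $\tau\le1$, gives $\phi\le2/\tau$. We prove three results for $\phi$-smooth packing problems.

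1. An exponential-length algorithm with uniformly random column selection finds a certified $(1+\epsilon)$-approximation in expected time $O(\phi NM\log^7(N/\epsilon))$ (Theorem 6.3). No width, condition number or encoding length appears. For $M=O(N)$ and constant $\phi$, the time is $\tilde O(N^2)$.

2. With probability $1-\delta$, the algorithm finds the optimal basis in expected time $\tilde O(\phi NM/\delta)$. The hidden factor is polylogarithmic also in the numerical range of the data (Theorem 7.2).

3. The exact optimum can be computed in an expected $(N+\log\phi)^{O(1)}$ real operations, regardless of that range (Theorem 7.4). Thus relative noise of size $2^{-N}$ suffices for a polynomial operation count. This bound uses the ellipsoid method; with exponential lengths it is $\phi N^{O(1)}$.

We also obtain polylogarithmic dependence on $\epsilon$ for maximum-profit multicommodity flow over all paths, with relative noise in the capacities and additive noise in suitably scaled profits (Theorem 6.4). That bound is polynomial, but it does not improve on general linear programming.

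The main tool is an error bound that measures each variable on its own scale (Theorem 3.4). Its proof adapts the Aleksandrov–Bakelman–Pucci contact argument [6] to entropy and to saddle points. The algorithm combines Goldberg's rerouting step with entropic proximal steps [10] and anchoring in the style of Halpern [14]. The use of an error bound to obtain linear convergence of proximal steps follows Rockafellar [20].

Section 2 fixes the model, and Section 3 proves the error bound. Section 4 introduces the lengths. Sections 5 and 6 present and analyze the algorithm, Section 7 treats exact solutions, and Section 8 contains remarks.

## 2 Definitions and Notation

We charge unit time for a real arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, and a uniform random choice of an index or of a number in an interval. A density is *unimodal* if its superlevel sets are intervals. Input matrices have no zero rows or columns, and $0<\epsilon,\delta\le1/2$.

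To treat packing and flows together, define a *normalized problem* to be
$$\max\{c\cdot x:\ Ax\le b,\ x\in P_1\times\dots\times P_k\}.$$
It has $m$ rows indexed by $e$, $n$ variables indexed by $j$, and $k$ blocks indexed by $i$. Put $N=m+n$. We require the following.

- Each $P_i$ is a cone generated by 0/1 vectors with at most $q$ ones. Each row of $A$ has at most one nonzero in each block.
- The matrix $A\ge0$ is fixed, and $a_j=\max_eA_{ej}$ lies in $[1,\rho]$.
- The entries of $b\in[1,2]^m$ and $c\in[-2,2]^n$ are independent and have unimodal densities bounded by $\phi_1,\dots,\phi_N$. We put $W=\sum_j\phi_j$.

For packing, each block is a single nonnegative variable, so $n=k$ and $q=1$.

**Lemma 2.1** A $\phi$-smooth packing problem can be randomly rescaled in $O(M)$ time so that, conditioned on the scale factors, it is normalized with $c\in[1,2]^n$ and $\min_ja_j=1$. Moreover, $E[W]\le2\phi N$.

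*Proof.* For each entry $t$ of $b$ or $c$, draw $\xi$ uniformly from $[1,2]$. Divide that entry and its row or column by $t/\xi$, so that the entry becomes $\xi$. Then multiply the matrix by the scalar that makes $\min_j a_j=1$.

Let $g$ be the density of $\ln t$, and let $\beta=\ln(t/\xi)$. The joint density of $(\beta,\xi)$ is $g(\beta+\ln\xi)$. Hence the conditional density of $\xi$ is unimodal, and its supremum has expectation at most
$$\int\sup_{0\le s\le\ln2}g(\beta+s)\,d\beta\le1+\phi\ln2\le2\phi .$$
The first inequality holds because taking the supremum lengthens each superlevel interval by at most $\ln2$. Conditioning preserves independence across entries. ■

Fix a normalized problem. Put $R=4N$ and
$$X_i=\{x_i\in P_i:\ a_jx_j\le2\text{ for all }j\text{ in block }i\},\qquad X=\prod_iX_i,\qquad Y=[0,R]^m .$$
For $z=(x,y)\in K=X\times Y$ and $w=(w_x,w_y)\in\mathbb R^N$, let
$$\mathcal L_w(x,y)=y\cdot Ax-w_x\cdot x+w_y\cdot y .$$
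A *solution for $w$* is a saddle point of $\mathcal L_w$ on $K$, where $x$ minimizes and $y$ maximizes.

Our instance corresponds to $w=(c,-b)$, whose distribution we denote by $\pi$. Every optimal primal-dual pair $z^*=(x^*,y^*)$ is a solution for $w$. Indeed, it lies in $K$ because $a_jx_j^*\le2$ and $\sum_e y_e^*\le b\cdot y^*=c\cdot x^*\le4n$.

Define
$$\eta=\frac1{N\rho},\qquad h(t)=\ln(1+t/\eta),\qquad L=h(R).$$
Then $2\le L=O(\log(N\rho))$. We apply $h$ to vectors coordinatewise, and write $\bar z_j=z_j+\eta$ and $H(z)=\sum_j\int_0^{z_j}h$. The associated divergence is
$$D(z,z')=H(z)-H(z')-h(z')\cdot(z-z')=\sum_j\Big(\bar z_j\ln\frac{\bar z_j}{\bar z'_j}-\bar z_j+\bar z'_j\Big).$$
Finally, $\|s\|$ is the Euclidean norm, and $\|s\|_*^2=\sum_j\bar z_j^*s_j^2$.

## 3 Relaxed Optimality

We relax optimality by allowing $z$ to be a solution for $w+r$, where $r$ is a small residual. The saddle point inequalities then give
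$$\mathcal L_w(x,y')-\mathcal L_w(x',y)\le r\cdot(z-z')\qquad\text{for all }z'\in K. \tag{1}$$
If $z'$ is a solution for $w$, the left side is nonnegative. Thus the set of all pairs $(w,z)$ with $z$ a solution for $w$ is *monotone*: any two of its members satisfy $(w-w')\cdot(z-z')\ge0$.

Our goal is to show that, for most $w$, every relaxed solution is close to the optimum. We start with a measure estimate. For a set $I$ of coordinates, let $h_I(z)$ agree with $h(z)$ on $I$ and vanish elsewhere.

**Lemma 3.1** Let $\pi$ be a product distribution on $\mathbb R^d$ with unimodal densities bounded by $\phi_1,\dots,\phi_d$. Let $\Gamma\subseteq\mathbb R^d\times[0,R]^d$ be monotone and a countable union of compact sets. For $\nu>0$, put
$$B=\{w:(w,z)\in\Gamma\},\qquad B'=\{w+\nu h_I(z):(w,z)\in\Gamma\}.$$
Then $\pi(B')\ge\pi(B)-\nu L\sum_{j\in I}\phi_j$.

*Proof.* The map $(w,z)\mapsto(w+\nu h_{\{j\}}(z),z)$ preserves both assumptions on $\Gamma$, since $h$ is continuous and increasing. By induction, it suffices to treat $I=\{j\}$.

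Restrict $B$ and $B'$ to a line parallel to the $j$th axis. For two pairs of $\Gamma$ over this line, $w_j<w'_j$ implies $z_j\le z'_j$. Their images in $B'$ are therefore at least as far apart as $w$ and $w'$. So sending each image back to its $w$ defines a 1-Lipschitz map from $B'$ onto $B$.

Each point moves forward by at most $\nu L$. For a bounded interval $J$, the image of $B'\cap J$ under the backward map thus covers $B\cap J$, except possibly for the last $\nu L$ units of $J$. In terms of length,
$$|B'\cap J|\ge|B\cap J|-\nu L .$$
Integrate over the superlevel intervals of the $j$th density, at heights from $0$ to $\phi_j$, and then over the other coordinates. ■

Let $f$ be continuous on $X$. Call a vector $c$ *good for $f$* if there is an $x\in X$ such that
$$f(x')-c\cdot x'\ge f(x)-c\cdot x+\nu D(x',x)\qquad\text{for all }x'\in X .$$
Such an $x$ is the unique minimizer of $f(x')-c\cdot x'$. Let $W_x$ and $W_y$ be the contributions of $c$ and $b$ to $W$.

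**Lemma 3.2** For fixed $f$, the vector $c$ is good with probability at least $1-\nu LW_x$.

*Proof.* Let $\Gamma$ consist of the pairs $(u,x)$ for which $x$ minimizes $f(x')-\nu H(x')-u\cdot x'$ on $X$. This set is closed, and every $u\in\mathbb R^n$ occurs in it. Adding the minimality inequalities of two pairs shows that it is monotone.

For $(u,x)\in\Gamma$, the minimality inequality says exactly that $u+\nu h(x)$ is good, with witness $x$. Apply Lemma 3.1 with $B=\mathbb R^n$ and with all coordinates in $I$. ■

Write $\mathcal L=\mathcal L_w$. We call $w$ *$\nu$-stable* if every solution $z^*$ for $w$ satisfies, for all $(x,y)\in K$,
$$\max_{y'\in Y}\big[\mathcal L(x,y')-\nu D(y',y^*)\big]\ge\mathcal L(z^*)+\nu D(x,x^*), \tag{2}$$
$$\min_{x'\in X}\big[\mathcal L(x',y)+\nu D(x',x^*)\big]\le\mathcal L(z^*)-\nu D(y,y^*). \tag{3}$$

Lemma 3.2 does not give (2) directly, because the function on the left depends on the random point $y^*$. A second use of Lemma 3.1 removes this dependence.

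**Lemma 3.3** The vector $w$ is $\nu$-stable with probability at least $1-2\nu LW$.

*Proof.* For $u\in\mathbb R^m$, put
$$f_u(x)=\max_{y\in Y}\,[y\cdot Ax+u\cdot y-\nu H(y)].$$
The set $\mathcal G=\{(c,u):c\text{ is good for }f_u\}$ is closed. By Lemma 3.2 and Fubini's theorem, $\pi(\mathcal G)\ge1-\nu LW_x$.

Let $\Gamma$ be the set of pairs $(w,z^*)$ such that $z^*$ is a solution for $w$ and (2) fails for some $x$. It is relatively open in the closed monotone set of all solution pairs, so Lemma 3.1 applies to it.

Take $(w,z^*)\in\Gamma$ and let $u=w_y+\nu h(y^*)$. The left side of (2) equals $f_u(x)-w_x\cdot x$ plus a constant. It is at least $\mathcal L(x,y^*)\ge\mathcal L(z^*)$, and it equals $\mathcal L(z^*)$ at $x=x^*$. Hence $x^*$ minimizes it. If $w_x$ were good for $f_u$, the witness would be $x^*$, and (2) would hold. Therefore $(w_x,u)\notin\mathcal G$.

Apply Lemma 3.1 with $I$ the set of $y$-coordinates. We have shown that $B'$ misses $\mathcal G$, so
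$$\pi(B)\le\pi(B')+\nu LW_y\le\nu LW .$$
This bounds the probability that (2) fails. The argument did not use the signs of $A$. Applying it to $-\mathcal L$, with the players exchanged, gives the same bound for (3). ■

**Theorem 3.4** If $w$ is $\nu$-stable, it has a unique solution $z^*$. If in addition $\|r\|_\infty\le\nu/4$ and $z$ is a solution for $w+r$, then
$$\|h(z)-h(z^*)\|_*\le\frac{6L}{\nu}\,\|r\|_* .$$

*Proof.* Let $z^*$ be any solution for $w$. Maximizing in each coordinate of $z'$ shows that, for $\|s\|_\infty\le1$,
$$s\cdot(z'-z^*)-D(z',z^*)\le\sum_j\bar z_j^*(e^{s_j}-1-s_j)\le\|s\|_*^2. \tag{4}$$
The same inequality holds on any subset of the coordinates.

Put $s=r/\nu$. By (1) with $x'=x^*$, and since $\mathcal L(x^*,y)\le\mathcal L(z^*)$, every $y'\in Y$ satisfies
$$\mathcal L(x,y')-\mathcal L(z^*)\le r\cdot(z-z^*)-r_y\cdot(y'-y^*).$$
Substitute this into (2) and apply (4) to $-s_y$. We get
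$$D(x,x^*)\le s\cdot(z-z^*)+\|s_y\|_*^2 .$$
Symmetrically, (3) gives $D(y,y^*)\le s\cdot(z-z^*)+\|s_x\|_*^2$. Add the two inequalities and apply (4) to $4s$:
$$D(z,z^*)\le2s\cdot(z-z^*)+\|s\|_*^2\le\tfrac12D(z,z^*)+9\|s\|_*^2 .$$
Thus $D(z,z^*)\le18\|s\|_*^2$.

Let $t_j=h(z_j)-h(z_j^*)\in[-L,L]$. The $j$th term of $D(z,z^*)$ is
$$\bar z_j^*t_j^2\int_0^1ue^{ut_j}\,du\ \ge\ \bar z_j^*t_j^2\,\frac{1-(L+1)e^{-L}}{L^2}\ \ge\ \frac{\bar z_j^*t_j^2}{2L^2}.$$
The stated inequality follows. Taking $r=0$ gives uniqueness. ■

## 4 Exponential Length Function

For $0<\mu\le1$ and $v\in[0,L]^N$, let $T_\mu(v)$ be the unique saddle point on $K$ of
$$\mathcal L(x,y)+\mu\,(H(x)-v_x\cdot x)-\mu\,(H(y)-v_y\cdot y). \tag{5}$$
By the first-order conditions, $z=T_\mu(v)$ is a solution for $w+r$ with $r=\mu(v-h(z))$.

For $\mu=1$ and fixed $x$, the maximizing $y$ has coordinates $\ell_e((Ax)_e)$, where
$$\ell_e(s)=\min\big\{R,\ \max\{0,\ \eta(\exp(v_e+s-b_e)-1)\}\big\}. \tag{6}$$
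This is our length function. We abbreviate the vector of lengths by $\ell(Ax)$.

The first lemma shows that $T_\mu$ halves the error, for a value of $\mu$ that does not depend on how small the error already is.

**Lemma 4.1** Suppose $w$ is $18L\mu$-stable, $\hat z\in K$, and $z^\circ=T_\mu(h(\hat z))$. Then
$$\|h(z^\circ)-h(z^*)\|_*\le\tfrac12\|h(\hat z)-h(z^*)\|_* .$$

*Proof.* The residual $r=\mu(h(\hat z)-h(z^\circ))$ satisfies $\|r\|_\infty\le\mu L$. Theorem 3.4 with $\nu=18L\mu$ gives
$$\|h(z^\circ)-h(z^*)\|_*\le\tfrac13\|h(\hat z)-h(z^\circ)\|_* .$$
Apply the triangle inequality on the right and rearrange. ■

The second lemma reduces the evaluation of $T_\mu$ to repeated evaluation of $T_1$.

**Lemma 4.2** Let $z,\hat z\in K$, $z^\circ=T_\mu(h(\hat z))$ and $z^+=T_1((1-\mu)h(z)+\mu h(\hat z))$. Then
$$D(z^\circ,z^+)\le(1-\mu)D(z^\circ,z).$$

*Proof.* Monotonicity, applied to $z^+$ and $z^\circ$ with their residuals, gives
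$$0\le(z^+-z^\circ)\cdot\big[(1-\mu)(h(z)-h(z^+))+\mu(h(z^\circ)-h(z^+))\big].$$
For every $z'$ we have
$$(z^+-z^\circ)\cdot(h(z')-h(z^+))=D(z^\circ,z')-D(z^\circ,z^+)-D(z^+,z').$$
Use this with $z'=z$ and with $z'=z^\circ$, and drop the last term in each case. ■

## 5 Algorithm Description

The algorithm takes a normalized problem, a parameter $\mu\in(0,1]$ and an error target $\theta\in(0,1]$. It sets
$$\sigma=\frac1{60qL},\qquad\Lambda=\Big\lceil C\ln\frac{N\rho}{\mu\theta}\Big\rceil,$$
where $C$ is a sufficiently large absolute constant.

**Phases and rounds** Start with $z=0$, perform $\Lambda$ phases, and return $z$. A phase records $\hat z=z$ and then performs $\lceil\Lambda/\mu\rceil$ rounds. A round sets $v=(1-\mu)h(z)+\mu h(\hat z)$ and $x=0$, performs $\lceil4k\Lambda/\sigma\rceil$ rerouting steps, and replaces $z$ by $(x,\ell(Ax))$.

**Rerouting step**

1. Draw a block $i$ uniformly.
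2. For each variable $j$ of the block, compute $G_j=\sum_eA_{ej}\,\ell_e((Ax)_e)$.
3. Find the point $x_i^+\in X_i$ that minimizes $C_i(x_i')=H(x_i')+\sum_j(G_j-c_j-v_j)x'_j$.
4. Replace $x_i$ by $(1-\sigma)x_i+\sigma x_i^+$.

**Implementing a step** For packing, step 3 has the closed form
$$x_j^+=\min\big\{2/a_j,\ \max\{0,\ \eta(\exp(v_j+c_j-G_j)-1)\}\big\}.$$
If $Ax$ is maintained, a step takes time proportional to the number of nonzeros in the chosen column, which is $M/k$ in expectation. For flows, step 3 is a single-commodity minimum-cost circulation problem with separable convex costs.

## 6 Algorithm Analysis

Within a round we use the potential
$$\Phi(x)=H(x)-(c+v_x)\cdot x+\sum_e\int_0^{(Ax)_e}\ell_e(s)\,ds .$$
Up to a constant, $\Phi(x)$ is the maximum of (5) over $y$ when $\mu=1$. Hence its minimizer on $X$, together with the corresponding lengths, is $T_1(v)$. Let $\Phi_{\min}$ be the minimum value.

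**Lemma 6.1** A rerouting step multiplies $\Phi-\Phi_{\min}$ by at most $1-\sigma/(2k)$ in expectation.

*Proof.* Fix the block $i$, and put $d=x_i^+-x_i$ and $\Delta_i=C_i(x_i)-C_i(x_i^+)$.

The function $\ln(\ell_e+\eta)$ is 1-Lipschitz. So for $|t|\le1$,
$$\int_s^{s+t}\ell_e\le t\,\ell_e(s)+t^2(\ell_e(s)+\eta).$$
Each load changes by at most one term $\sigma A_{ej}d_j$, of absolute value at most $2\sigma$. Since $C_i$ is convex and $\eta\sum_eA_{ej}\le1$,
$$\Phi_{\rm new}-\Phi\le-\sigma\Delta_i+\sigma^2\sum_j(G_j+1)a_jd_j^2. \tag{7}$$

On $[0,2/a_j]$ we have $h'(t)=1/(t+\eta)\ge a_j/3$. Strong convexity of $C_i$ and minimality of $x_i^+$ therefore give
$$\sum_ja_jd_j^2\le6\Delta_i .$$

As in [2], large gradients need separate treatment. Call $j$ *heavy* if $G_j\ge4qL$. Write any $x'_i\in X_i$ as a nonnegative combination of generators, and delete the generators that contain a heavy coordinate. The resulting point is still in $X_i$.

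Deleting $\lambda$ times a generator $\chi$ lowers $\sum_j G_jx'_j$ by $\lambda G\cdot\chi$. It raises the rest of $C_i$ by at most $2Lq\lambda\le\lambda G\cdot\chi/2$, because $|h(t)-c_j-v_j|\le2L$. Altogether $C_i$ falls by at least $\frac12\sum_{j\text{ heavy}}G_jx'_j$.

Applied to $x_i^+$, this shows that $x_i^+$ vanishes on heavy coordinates. Applied to $x_i$, it shows that $\sum_{j\text{ heavy}}G_jx_j\le2\Delta_i$. For heavy $j$ we thus have $a_jd_j^2=a_jx_j^2\le2x_j$, and so
$$\sum_j(G_j+1)a_jd_j^2\le6(4qL+1)\Delta_i+4\Delta_i\le30qL\Delta_i .$$
By (7), the potential falls by at least $\sigma\Delta_i/2$.

Finally, let $\tilde x$ minimize $\Phi$. The integral terms of $\Phi$ are convex, so
$$\sum_i\Delta_i\ge\sum_i\big(C_i(x_i)-C_i(\tilde x_i)\big)\ge\Phi(x)-\Phi_{\min}.$$
Averaging over $i$ completes the proof. ■

**Theorem 6.2** The algorithm performs $O(kq\Lambda^4/\mu)$ rerouting steps. With probability at least $1-36\mu L^2W$ over $b$ and $c$, the normalized problem has a unique optimal pair $z^*$ and the output satisfies $E\|z-z^*\|\le\theta$. The expectation is over the choices of the algorithm.

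*Proof.* The step count is immediate. By Lemma 3.3, $w$ is $18L\mu$-stable with the stated probability. Assume that it is.

On $K$, every $\bar z_j$ lies in $[\eta,R+1]$. Hence there is a number $\Pi=(N\rho)^{O(1)}$ with the following properties.

- The quantities $\|z-z'\|$, $\|h(z)-h(z')\|_*$ and $\sqrt{D(z,z')}$ are at most $\Pi$ and are within a factor $\Pi$ of each other.
- The maps $D(z,\cdot)$, $\Phi$ and $x\mapsto(x,\ell(Ax))$ are $\Pi$-Lipschitz.

By Lemma 6.1, a round ends with $E[\Phi-\Phi_{\min}]\le\Pi^2e^{-2\Lambda}$. Since $\Phi$ is $\frac13$-strongly convex, the round computes $T_1(v)$ with expected error at most $3\Pi^2e^{-\Lambda}$.

Let $z^\circ=T_\mu(h(\hat z))$ for the current phase. By Lemma 4.2, the phase ends with
$$E\,D(z^\circ,z)\le\Pi^2e^{-\Lambda}+3\Pi^3e^{-\Lambda}/\mu .$$
Consequently $E\|h(z)-h(z^\circ)\|_*\le\kappa$, where $\kappa=2\Pi^3e^{-\Lambda/2}\mu^{-1/2}$.

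By Lemma 4.1, a phase multiplies $E\|h(z)-h(z^*)\|_*$ by at most $1/2$ and adds at most $\kappa$. The output thus satisfies $E\|z-z^*\|\le\Pi(2^{-\Lambda}\Pi+2\kappa)$. This is at most $\theta$ when $C$ is large enough. ■

We next turn this estimate into a certified approximation. Feasible vectors $x,y$ form an *$\epsilon$-optimal pair* if $b\cdot y\le(1+\epsilon)\,c\cdot x$.

**Theorem 6.3** There is an algorithm that returns an $\epsilon$-optimal pair for every packing problem, and whose expected time on $\phi$-smooth instances is $O(\phi NM\log^7(N/\epsilon))$. It need not know $\phi$.

*Proof.* Apply Lemma 2.1. As in [18], set aside the columns with $a_j>\rho$, where $\rho=N/\epsilon$. The remaining problem is normalized. Its value $V$ is at least 1, since some column has $a_j=1$.

Suppose $z\in K$ is within $\theta_0=\epsilon/(N\rho)$ of an optimal pair $z^*$ of the remaining problem. Then $x/(1+\epsilon)$ is feasible and has value at least $(V-2\epsilon)/(1+\epsilon)$.

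Add $2\epsilon/N$ to each coordinate of $y$. The resulting vector dominates $y^*$, covers the columns set aside, and costs at most $V+6\epsilon$. We obtain an $O(\epsilon)$-optimal pair for the whole problem, which can be checked in $O(M)$ time. Dividing $\epsilon$ by a constant at the outset gives the required accuracy.

Run trials with $\mu=1,\frac12,\frac14,\dots$ and $\theta=\mu\theta_0$ until the check succeeds. If the first trial with $\mu\le(\epsilon/N)^{C'}$ fails, switch to the deterministic algorithm of [18], which finds an $\epsilon$-optimal pair in time $(N/\epsilon)^{C'}$ for a constant $C'$.

Put $\lambda=\log(N/\epsilon)$. A trial takes expected time $O(M\lambda^4/\mu)$ on every instance. By Theorem 6.2, Markov's inequality and Lemma 2.1, it fails with probability $O(\mu\lambda^2\phi N)$. Each trial after the first runs only if the preceding one failed. So each of the $O(\lambda)$ trials, and also the fallback, contributes $O(\phi NM\lambda^6)$ to the expected time. ■

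Now consider a directed network with $q$ nodes, $m$ arcs and $k$ commodities. Give each commodity a private return arc from its sink to its source, with its demand as the capacity. A unit of commodity $i$ on arc $e$ earns $p_ic_i(e)$, where $p_i>0$ is an arbitrary known scale and $c_i(e)\in[-2,2]$. Negative values represent costs.

The *maximum-profit problem* asks for circulations $f_1,\dots,f_k$ of largest total profit subject to $\sum_if_i(e)\le u(e)$. Let $\rho$ be the ratio of the largest product $p_iu(e)$ to the smallest.

**Theorem 6.4** Suppose the numbers $\ln u(e)$ and $c_i(e)$, including those of the return arcs, are independent and have unimodal densities bounded by a known $\phi\ge1$. With probability at least $1-\delta$, the optimum $f^*$ is unique, and the algorithm finds circulations with $|f_i(e)-f_i^*(e)|\le\epsilon u(e)$ for all $i,e$. It uses
$$O\Big(\frac{\phi k^2mq}{\delta}\log^6\frac{\phi km\rho}{\epsilon\delta}\Big)$$
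single-commodity circulation computations with separable convex costs.

*Proof.* Use the variables $p_if_i(e)$ and rescale the rows as in Lemma 2.1. After a uniform scaling, the problem is normalized with range at most $2\rho$. The generators are simple cycles, which have at most $q$ arcs. Here $N=O(km)$ and $E[W]=O(\phi km)$.

Take $\theta=\epsilon\delta/(4\rho)$, and let $\mu$ be a small constant times $\delta/(\phi kmL^2)$. By Theorem 6.2 and Markov's inequality, $\|z-z^*\|\le\epsilon/(2\rho)$ with probability at least $1-\delta$. If $j$ is the variable for $(i,e)$, then
$$|f_i(e)-f_i^*(e)|/u(e)\le a_j|x_j-x_j^*|\le\epsilon .\qquad■$$

## 7 Exact Solutions

In this section the problem is a packing problem, normalized by Lemma 2.1.

A *basis* is a pair $(I,J)$ of row and column sets for which $A_{IJ}$ is square and nonsingular. It determines $x_J=A_{IJ}^{-1}b_I$ and $y_I=A_{IJ}^{-T}c_J$, with all other coordinates zero. It is *optimal* if both vectors are feasible. Each basic coordinate is a nonzero linear form in the random data, so it is almost surely nonzero. Thus the support of a unique optimal pair is almost surely an optimal basis.

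**Lemma 7.1** For $\beta>0$, the probability that the optimal pair is unique and has a coordinate in $(0,\beta]$ is at most $\beta\rho NW$.

*Proof.* Put $Sz=(A^Ty,-Ax)$. The optimality conditions are
$$z\ge0,\qquad Sz-w\ge0,\qquad z\cdot(Sz-w)=0 .$$
Fix $j$. Let $B_t$ be the set of $w\in\mathbb R^N$ for which these conditions hold for some $z$ with $z_j>t$.

Let $s$ be column $j$ of $S$. If $z_j>0$, adding $\beta$ to $z_j$ and $\beta s$ to $w$ preserves the conditions. Hence $B_0+\beta s\subseteq B_\beta\subseteq B_0$.

By the interval argument of Lemma 3.1, translation by $\beta s$ lowers the measure of a set by at most $\beta\sum_l|s_l|\phi_l\le\beta\rho W$. So $\pi(B_0\setminus B_\beta)\le\beta\rho W$. Now sum over $j$. ■

A *basis trial* with parameter $\mu$ sets $\beta=\mu/(N\rho)$, runs the algorithm with $\theta=\mu\beta/2$, and returns the set of coordinates exceeding $\beta/2$. By Theorem 6.2, Markov's inequality and Lemma 7.1, it returns the optimal basis except with probability
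$$36\mu L^2W+\mu+\mu W=O(\mu L^2W). \tag{8}$$

**Theorem 7.2** For a $\phi$-smooth packing problem, let $\rho_0$ be the ratio of the largest to the smallest of the numbers $\max_eA_{ej}/(b_ec_j)$. Given $\phi$, the optimal basis can be found with probability at least $1-\delta$ in time
$$O\Big(\frac{\phi NM}{\delta}\log^6\frac{\phi N\rho_0}{\delta}\Big),$$
in expectation over the choices of the algorithm.

*Proof.* Normalization gives $\rho=\max_ja_j\le4\rho_0$. Run one basis trial, with $\mu$ a small constant times $\delta/(\phi NL^2)$. Average (8) using $E[W]\le2\phi N$. ■

To remove the dependence on $\rho_0$, we shrink the numbers while preserving the optimal basis. The aim is that of Frank and Tardos [11], but here we compress the matrix, and we rely on the randomness of $b$ and $c$.

Let $0<\gamma\le1$ and $U=40N^3/\gamma^3$. Sort the distinct nonzero entries of $A$ as $\alpha_1<\alpha_2<\cdots$. Form $A'$ by replacing them with
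$$\alpha'_1=1,\qquad\alpha'_{l+1}=\alpha'_l\min\{U,\ \alpha_{l+1}/\alpha_l\}.$$
The nonzeros of $A'$ lie in $[1,U^M]$ and keep their order. The ratio of two nonzero entries is either unchanged, or at least $U$ in both matrices, or at most $1/U$ in both.

**Lemma 7.3** Except with probability $16N^22^N\gamma W$, every optimal basis for $(A',b,c)$ is optimal for $(A,b,c)$.

*Proof.* Fix a basis $(I,J)$ of $A'$. We describe its primal and dual solutions by two scaled systems.

- The primal system consists of the columns in $J$, each divided by its largest entry. Its right side is $b$.
- The dual system is the transpose of the rows in $I$, each divided by its largest entry within $J$. Its right side is $c$.

Consider either system. Denote its matrix by $B$, its basic square submatrix by $B_0$, and its right side by $g$, with basic part $g_0$. Put $u=B_0^{-1}g_0$. The entries of $B_0$ lie in $[0,1]$, and if the basis is optimal then $0\le u\le2$. We exclude three events.

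(a) Some entry of $B_0^{-1}$ exceeds $1/\gamma$ in absolute value, yet $\|u\|_\infty\le2$. Conditioning on all but the corresponding coordinate of $g_0$ bounds the probability by $4\gamma W$.

(b) Some $|u_j|<\gamma$. Each row of $B_0^{-1}$ has an entry of absolute value at least $1/N$, so the probability is at most $2N^2\gamma W$.

(c) Some nonbasic row $l$ has $|(Bu)_l-g_l|<\gamma$. Since $g_l$ is independent of $u$, the probability is at most $2\gamma W$.

There are at most $2^N$ bases, so the union bound over all bases and both systems gives the stated probability. Assume that none of the events occurs and that $(I,J)$ is optimal for $A'$.

Let $\tilde B$ be the corresponding scaled matrix for $A$. In the maximum row sum norm, $\|B_0^{-1}\|\le N/\gamma$ and $\|\tilde B_0-B_0\|\le N/U$. Hence $\tilde B_0$ is invertible, and its inverse has norm at most $2N/\gamma$. The vector $\tilde u=\tilde B_0^{-1}g_0$ satisfies
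$$\|\tilde u-u\|_\infty=\|\tilde B_0^{-1}(B_0-\tilde B_0)u\|_\infty\le\frac{4N^2}{\gamma U}=\frac{\gamma^2}{10N}.$$
In particular, $\gamma/2\le\tilde u\le3$.

Take a nonbasic row $l$. If it has an entry of at least $5/\gamma$ in $B$, the same is true in $\tilde B$. Then both $(Bu)_l$ and $(\tilde B\tilde u)_l$ exceed $2\ge g_l$. Otherwise the two rows differ by at most $1/U$ in each entry, and
$$|(\tilde B\tilde u)_l-(Bu)_l|\le\gamma/2+3N/U<\gamma .$$
In both cases the slack keeps its sign. The basis is therefore primal and dual feasible for $A$. ■

**Theorem 7.4** There is an algorithm that solves every packing problem and its dual exactly, and uses an expected $(N+\log\phi)^{O(1)}$ operations on $\phi$-smooth instances. A version based on rerouting steps uses an expected $\phi N^{O(1)}$ operations. Neither needs to know $\phi$.

*Proof.* After normalization, run attempts $t=1,2,\dots$. Attempt $t$ sets $\mu=2^{-t}$ and $\gamma=\mu2^{-N}N^{-2}$, forms $A'$, and runs a basis trial on $(A',b,c)$ with $\rho=U^M$. It then tests by Gaussian elimination whether the result is an optimal basis for $A$.

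Here $\log\rho=O(M(N+t))$. By (8), Lemma 7.3 and Lemma 2.1, the attempt fails with probability at most
$$2^{-t}\phi\,(N+t)^{O(1)}. \tag{9}$$
It costs $2^t(N+t)^{O(1)}$ operations. If attempt $N$ fails, enumerate all bases, at a cost of $2^NN^{O(1)}$. Multiplying each cost by the failure probability of the preceding attempt and summing gives $\phi N^{O(1)}$.

For the other bound, implement the basis trial differently. If the instance with matrix $A'$ is $\nu$-stable, where $\nu=18L\mu$, then (2) and (3) show that every feasible pair $z\in K$ satisfies
$$\nu D(z,z^*)\le b\cdot y-c\cdot x .$$
So a duality gap below $\nu\beta^2/(4\Pi^2)$ guarantees $\|z-z^*\|<\beta/2$, which is all the trial needs.

The primal region contains $[0,1/(N\rho)]^n$, and the part of the dual region inside $Y$ contains $[2,R]^m$. Both lie in a ball of radius $N^{O(1)}$. The ellipsoid method [13] optimizes over such explicit regions to additive error $\zeta$ in $N^{O(1)}\log(N\rho/\zeta)$ operations. Attempt $t$ now costs $(N+t)^{O(1)}$, and (9) still holds.

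Postpone the enumeration until attempt $2^N$ has failed, so that its cost is also polynomial in $t$. The expected total is at most
$$\sum_{t\ge1}(N+t)^{O(1)}\min\big\{1,\ 2^{-t}\phi(N+t)^{O(1)}\big\}=(N+\log\phi)^{O(1)}.\qquad■$$

## 8 Remarks

The bounds are smoothed bounds, and the proofs use randomness in both $b$ and $c$. They give no worst-case improvement. They also do not cover concurrent flow with only the capacities perturbed, since its objective is then fixed.

The circulation subproblems in Theorem 6.4 need not be solved exactly. Using a point of $X_i$ within distance $\zeta$ of $x_i^+$ changes $\Phi$ by at most $\Pi\zeta$. The choice $\zeta=\sigma e^{-2\Lambda}/k$ affects only the constants in Theorem 6.2. Separable convex flow problems can be solved to this accuracy in time polynomial in the network size and $\Lambda$ [15].

Section 3 uses neither the signs nor the magnitudes of the entries of $A$, and it holds for any compact convex sets $X\subseteq[0,R]^n$ and $Y\subseteq[0,R]^m$. Nonnegativity is what bounds the optimum, makes the rerouting step effective, and permits the compression in Section 7. It would be interesting to know which problems with both packing and covering constraints admit the same results.
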